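# A Short Convergence Proof for Decentralized Learning with Model Fragmentation and Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

DivShare is a decentralized learning algorithm in which nodes send fragments of their models to random peers over links with delays. Its convergence theorem, due to Biswas et al., was obtained from a spectral estimate, a concentration inequality for random matrix products, and a general theorem on asynchronous SGD. We give a short, self-contained proof that uses none of these. It follows the mean and the variance of the models in transit, which obey a single telescoping identity. We obtain the published rate with an absolute constant for all horizons beyond an explicit threshold. For arbitrary horizons, only the last term of the rate needs an extra factor, which depends on the number of nodes alone. This factor is unnecessary at logarithmic fan-out, and an example shows that it cannot be removed in general.

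## 1 Introduction

In decentralized learning (DL), nodes alternate between training on private data and averaging with their peers. When links are slow, the models being averaged are out of date. DivShare [1] addresses this by cutting each model into fragments and sending each fragment to its own random recipients. Each node then averages, parameter by parameter, whatever has arrived.

The main theorem of [1] says that DivShare converges on smooth non-convex objectives at a rate whose leading term has no delay factor. The difficulty is that the averaging is both random and stale, so it does not preserve the mean of the models.

The argument in [1] encodes a round as a random matrix acting on a window of recent models. It bounds the norm of the expected matrix, computes covariances of the entries, and applies a concentration inequality for matrix products. The resulting mixing time is optimized and inserted into a theorem of Even et al. [2], which supplies the analysis of SGD. We know of no other proof of the theorem.

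We show that no mixing time is needed. It is enough to compare the total variance that averaging removes with the total variance that gradient steps add.

**Contributions.**

1. We prove convergence of DivShare from one identity and two elementary lemmas (Theorem 1, Appendix A). The only outside tools are the Jensen, Cauchy–Schwarz and triangle inequalities and the quadratic upper bound for smooth functions.
2. We deduce the published rate and specify what its hidden constant can depend on (Corollary 2, Remark 1).
3. The same proof covers arbitrary finite delays, unequal initial models and several local steps (Section 6, Appendix C).

## 2 Background and preliminaries

### 2.1 Problem formulation

There are $n\ge2$ nodes. Node $i$ has the loss $f_i(x)=\mathbb E_\xi f_i(x,\xi)$ on $\mathbb R^d$. The objective is the average $F=\frac1n\sum_i f_i$, with minimum value $F^*$.

A fragment sent by $j$ reaches $i$ after $k_{ji}\ge1$ rounds, and $k_{ii}=1$. Put
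$$K_j=\max_i k_{ji},\qquad K=\max_jK_j,\qquad T=\sum_jK_j,\qquad \tau=T/n .$$
The fan-out $J\in[1,n-1]$ is the expected number of recipients of a fragment.

### 2.2 System model

We use the model analyzed in [1, Sec. 4]. In round $k\ge0$, node $i$ forms an aggregate $u_i^k$ and takes a gradient step:
$$u_i^k=\sum_j w_{ij}^k\,x_j^{k-k_{ji}},\qquad w_{ij}^k=\frac{a_{ij}^k}{\sum_l a_{il}^k},\qquad x_i^k=u_i^k-\eta g_i^k,\qquad g_i^k=\nabla f_i(u_i^k,\xi_i^k). \tag{1}$$

The aggregation is done separately in each coordinate. There, $a_{ij}^k\in\{0,1\}$ records whether the coordinate arrives from $j$, and $a_{ii}^k=1$. For each coordinate, given the earlier rounds, the $a_{ij}^k$ with $i\ne j$ are independent with mean $J/(n-1)$. Different coordinates may be dependent, so the shape of the fragments does not matter. The mini-batches $\xi_i^k$ are fresh and independent.

As in the theorem of [2] that [1] invokes, there is one gradient step per round and a common start: $x_j^k=x^{\rm init}$ for $k<0$. Appendix C relaxes both conventions and comments on the normalization of $F$.

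The *window* at round $k$ consists of the $T$ models $x_j^{k-s}$ with $1\le s\le K_j$. Their uniform average is $\overline{X^k}$.

Let $p_{ij}=\mathbb E w_{ij}^k$. By symmetry, $p_{ii}$ is a constant $\alpha_{(1)}$, and $p_{ij}=\alpha:=(1-\alpha_{(1)})/(n-1)$ for $i\neq j$. So every row and column of $(p_{ij})$ sums to one. Jensen's inequality gives
$$\alpha_{(1)}\ge\frac1{J+1}\ge\frac1n,\qquad \alpha\ge\frac{J}{n-1}\cdot\frac1{J+2}\ge\frac1{3n}. \tag{2}$$

## 3 The proof in a nutshell

View the link from $j$ to $i$ as a queue holding the last $k_{ji}$ models of $j$, each with weight $p_{ij}$. In every round, one model enters each queue and one leaves it. Sums over the queues therefore telescope.

We apply this first to the variance of the queued models. Aggregation removes a fixed fraction of the squared discrepancies across links (Lemma 3). These discrepancies control all disagreement in the window, because any stored model can be reached by crossing one link and then moving along the sender's history (Lemma 4). The variance starts at zero and stays nonnegative, so the disagreement is bounded by what the gradient steps add.

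We then apply it to the mean of the queued models. This mean performs SGD on $F$ with errors bounded by the disagreement, and the usual descent inequality finishes the proof.

## 4 Convergence analysis

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $A\lesssim B$ when $A\le CB$ for an absolute constant $C$. For a horizon $N$, called $\tilde k$ in [1], let
$$\mathcal G_N=\mathbb E\Big[\frac1N\sum_{k=0}^{N-1}\big|\nabla F(\overline{X^k})\big|^2\Big].$$

The assumptions are those of [1], except that we need no bound on the distance to a minimizer.

**Assumption 1 (Initial gap).** The vector of values of $F-F^*$ on the initial window has Euclidean norm at most $\Delta>0$. Equivalently, $F(x^{\rm init})-F^*\le\delta:=\Delta/\sqrt T$.

**Assumption 2 (Gradient noise).** Each $\nabla f_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3 (Heterogeneity).** For all $x$, $\sum_i|\nabla f_i(x)-\nabla F(x)|^2\le\zeta^2$, where $\zeta>0$.

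**Assumption 4 (Delays and fan-out).** $(T-n)\big((\alpha n)^2/T+\alpha_{(1)}^2\big)<1$.

For $L$-smooth $f_i$, Theorem 1 of [1] states that $\mathcal G_N=\mathcal O(R_1+R_2+R_3)$, where $\hat L=L\Delta$ and
$$R_1=\Big(\frac{\hat L(\sigma^2+\zeta^2)}N\Big)^{1/2},\qquad R_2=\Big(\frac{n\hat L\sqrt{\sigma^2\Lambda+\zeta^2\Lambda^2}}N\Big)^{2/3},\qquad R_3=\frac{\hat L(n^{-1/2}+\Lambda)}{nN}.$$
Here
$$\Lambda=\frac{\alpha|\log\lambda_2|+(1-\alpha)\log T}{\alpha|\log\lambda_2|^2},$$
and $\lambda_2$ is the operator norm of the expected window matrix restricted to $\mathbf 1^\perp$ (see Appendix B). We prove the following bound.

**Theorem 1 (Convergence of DivShare).** *Let Assumptions 1–4 hold, let every $f_i$ be $L$-smooth, and put $\Gamma=J^2K^3\tau^2$. For every $N\ge1$ there is a constant learning rate $\eta$ such that*
$$\mathcal G_N\lesssim\Big(\frac{L\delta(\sigma^2+\zeta^2)}N\Big)^{1/2}+\frac{\Gamma L\delta}N. \tag{3}$$

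**Corollary 2 (The published rate).** *With the same hypotheses and learning rate:*

- *(a) $\mathcal G_N\lesssim R_1$ for all $N\ge\Gamma^2L\delta/(\sigma^2+\zeta^2)$.*
- *(b) $\mathcal G_N\lesssim R_1+n^9R_3$ for all $N\ge1$.*
- *(c) $\mathcal G_N\lesssim R_1+R_3$ for all $N\ge1$, provided $J\le\max\{\lceil\log_2n\rceil,\,n^{1/17}\}$.*

The proofs are in Appendices A and B.

**Remark 1.** The hidden constant is not specified in [1]. Part (a) proves the published theorem as $N\to\infty$, with an absolute constant, for every admissible network. Part (b) proves it for all $N$, with a constant that depends only on $n$. Part (c) gives an absolute constant for all $N$ at the fan-out used in [1].

The remaining reading, with one absolute constant for all networks and all $N$, is false. Take $T=n$, $d=1$, $f_i(x,\xi)=Lx^2/2$ and $x^{\rm init}=1$. The term $k=0$ gives $\mathcal G_N\ge L^2/N$ for every learning rate. We may take $\Delta=\sqrt nL/2$ and let $\sigma,\zeta\to0$. As $J\to n-1$, we have $\lambda_2=\alpha_{(1)}-\alpha\to0$, and so $\Lambda\to0$. Then $R_1+R_2+R_3\to L^2/(2nN)$, which is too small by a factor $2n$.

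**Remark 2.** The first term of (3) equals $T^{-1/4}R_1$, so it improves on the published leading term. The term $R_2$ is never needed.

## 5 Related work

**Random averaging.** The analysis of Epidemic Learning [3] treats averaging that preserves the mean only in expectation, and counts the fluctuation of the mean as extra noise. We do the same. Mosaic Learning [4] carries the guarantees of [3] over to fragmented models. Neither analysis includes delays.

**Delayed averaging.** Representing delays by stored copies of models is standard in the consensus literature [5, 6]. The closest work is RelaySum [7], whose recursion has the form (1) with $J=n-1$. It tracks the stationary weighted average of the window, and our sequence $z^k$ is that average for the expected dynamics. Its rate is expressed through a multi-step Perron–Frobenius contraction, which we avoid.

**Proof techniques.** Weighted variance is a known Lyapunov function for random averaging, and its decrease is known to be a sum over pairs; see Touri and Nedić [8]. Lemma 4 is a path argument in the style of Diaconis and Stroock [9], a method that Tsianos and Rabbat [6] applied to fixed delays. Combining a descent inequality with a disagreement bound is the usual approach to decentralized SGD [10, 11]. Our contribution is the comparison in Lemma 3 and the use of these ideas on whole trajectories, which removes the need for a contraction estimate.

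## 6 Final remarks

The convergence of DivShare follows from tracking two moments of the models in transit. We have not optimized $\Gamma$ or the exponents in Corollary 2.

**Arbitrary delays.** Assumption 4 enters only in the last step of the proof. Inequality (11) holds for all finite delays. For large $N$, taking $\gamma=\sqrt{n\delta/(LS^2N)}$ there gives $\mathcal G_N\lesssim\sqrt{L\delta S^2/(nN)}$, where $S^2=\sigma^2+J\tau^2\zeta^2/n$. In particular, the gradient noise is reduced by the full factor $n$.

**The mixing lemma.** We do not recover the mixing lemma of [1, App. F], which implies that repeated aggregation converges in mean square to the initial uniform average. That conclusion fails already for $T=n$ and $J<n-1$. Started from a standard basis vector, the uniform average is a martingale whose first step has positive variance. In our proof this fluctuation is the term $\bar\varepsilon$.

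## A Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given the rounds before $k$. Define the aggregation noise and the discrepancy at node $i$ by
$$\varepsilon_i^k=u_i^k-\mathbb E_ku_i^k,\qquad D_i^k=\mathbb E_k\sum_jp_{ij}\big|u_i^k-x_j^{k-k_{ji}}\big|^2 .$$

**Lemma 3 (Aggregation removes variance).** *We have $\mathbb E_k|\varepsilon_i^k|^2\le D_i^k$. Moreover, for every point $c$ determined before round $k$,*
$$\mathbb E_k|u_i^k-c|^2\le\sum_jp_{ij}\big|x_j^{k-k_{ji}}-c\big|^2-\tfrac1{17}D_i^k .$$

**Proof.** Both claims are sums over coordinates, so fix one coordinate. Drop the indices $i,k$ and write $v_j=x_j^{k-k_{ji}}$. Let $P$ be the variance of the numbers $v_j$ under the weights $p_j$, and let $U=\mathbb E_k\varepsilon^2$. Since $\mathbb E_ku=\sum_jp_jv_j$,
$$D=P+U,\qquad \sum_jp_j(v_j-c)^2-\mathbb E_k(u-c)^2=P-U .$$
The first claim follows. For the second it suffices to show $P-U\ge P/9$, because then $D\le17P/9\le17(P-U)$.

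Writing variances as sums over pairs gives
$$P=\sum_{j<l}p_jp_l(v_j-v_l)^2,\qquad P-U=\mathbb E_k\Big[\sum_jw_jv_j^2-u^2\Big]=\sum_{j<l}\mathbb E[w_jw_l](v_j-v_l)^2 .$$
Fix $j\neq l$ and put $Y=\big(1+\sum_{t\notin\{i,j,l\}}a_t\big)^{-1}$. Then $a_jY/3\le w_j\le a_jY$, and likewise for $l$. The variables $a_j,a_l,Y$ are independent, so
$$\mathbb E[w_jw_l]\ge\tfrac19\,\mathbb E[a_j]\,\mathbb E[a_l]\,\mathbb E[Y^2]\ge\tfrac19\,\mathbb E[a_jY]\,\mathbb E[a_lY]\ge\tfrac19\,p_jp_l.\qquad\square$$

From now on we average over the whole run. For a random sequence $y=(y^k)$, put
$$\|y\|^2=\frac1N\sum_{k=0}^{N-1}\mathbb E|y^k|^2 .$$
For a family $y=(y_i)$ of sequences indexed by nodes, put $\|y\|^2=\frac1n\sum_i\|y_i\|^2$ and $\bar y=\frac1n\sum_iy_i$. A single sequence is identified with the constant family, and $\langle\cdot,\cdot\rangle$ is the inner product of this norm. All norms below are finite, by smoothness, Assumption 2 and induction on $k$. Define
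$$b_{ij}=\big\|(u_i^k-x_j^{k-k_{ji}})_k\big\|,\qquad B_j^2=\sum_ip_{ij}b_{ij}^2+\eta^2\|g_j\|^2,\qquad B^2=\frac1n\sum_jB_j^2 .$$
The average of $\mathbb ED_i^k$ over $i$ and $k$ is then $B^2-\eta^2\|g\|^2$.

**Lemma 4 (Links control the window).** *Let $y^k=\sum_j\sum_{s=1}^{K_j}\theta_{js}x_j^{k-s}$ be a convex combination with fixed weights, and let $\theta_j=\sum_s\theta_{js}$. Then*
$$\|u-y\|^2\le3J\max_j(n\theta_jK_j^2)\,B^2 .$$

**Proof.** The increment $x_j^k-x_j^{k-1}$ vanishes for $k<0$ and equals $(u_j^k-x_j^{k-1})-\eta g_j^k$ for $k\ge0$. So the sequence of increments, and every delayed copy of it, has norm at most
$$b_{jj}+\eta\|g_j\|\le(p_{jj}^{-1}+1)^{1/2}B_j\le\sqrt{3J}\,B_j ,$$
by Cauchy–Schwarz and (2). Also $\frac1n\sum_ib_{ij}^2\le3B_j^2$ by (2). At most $K_j-1$ increments separate $x_j^{k-k_{ji}}$ from $x_j^{k-s}$. Hence
$$\big\|u-(x_j^{k-s})_k\big\|\le\sqrt3\,B_j+(K_j-1)\sqrt{3J}\,B_j\le\sqrt{3J}\,K_jB_j .$$
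By convexity, $\|u-y\|^2\le3J\sum_j\theta_jK_j^2B_j^2$, which gives the claim. $\square$

**Proof of Theorem 1.** Let $m=\frac1n\sum_{i,j}p_{ij}k_{ji}$, so that $1\le m\le\tau$. The average of a function $\phi$ over the models in transit is
$$M^k[\phi]=\frac1{nm}\sum_{i,j}p_{ij}\sum_{s=1}^{k_{ji}}\phi(x_j^{k-s}).$$
The inner sums telescope and $\sum_ip_{ij}=1$, so
$$m\big(M^{k+1}[\phi]-M^k[\phi]\big)=\frac1n\sum_i\Big(\phi(x_i^k)-\sum_jp_{ij}\,\phi(x_j^{k-k_{ji}})\Big). \tag{4}$$
Let $z^k=M^k[\mathrm{id}]$ and $V^k=M^k\big[|\cdot-z^k|^2\big]$ be the mean and the variance. Both are determined before round $k$. Initially $z^0=x^{\rm init}$ and $V^0=0$.

We apply Lemma 4 to three averages. For $z$ and for $\overline X$ we have $\theta_j\le K/n$. For $y^k=\sum_j\theta_jx_j^{k-1}$ with $\theta_j$ proportional to $K_j^{-2}$, Jensen's inequality gives $n\theta_jK_j^2=n/\sum_lK_l^{-2}\le\tau^2$. With $\kappa=3JK^3$, we get
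$$\|u-z\|\le\sqrt\kappa B,\qquad\|u-\overline X\|\le\sqrt\kappa B,\qquad\|u-y\|\le\sqrt{3J}\,\tau B. \tag{5}$$

Split the gradients as $g=\nabla F(z)+h+e+\nu$, where
$$h_i=\nabla f_i(z)-\nabla F(z),\qquad e_i=\nabla f_i(u_i)-\nabla f_i(z),\qquad \nu_i=g_i-\nabla f_i(u_i).$$
Assumptions 2 and 3, smoothness and (5) give
$$\bar h=0,\qquad\|h\|\le\frac{\zeta}{\sqrt n},\qquad\|e\|\le L\sqrt\kappa B,\qquad\|\nu\|\le\sigma,\qquad\|\bar\nu\|\le\frac\sigma{\sqrt n}. \tag{6}$$
Finally, put
$$G=\|\nabla F(z)\|,\qquad S^2=\sigma^2+J\tau^2\zeta^2/n,\qquad\gamma=\eta/m,\qquad\omega=\eta L\kappa .$$
We require $\omega\le c_0$, where $c_0\le1/8$ is a sufficiently small absolute constant. The implied constants in Steps 1 and 2 do not depend on $c_0$.

*Step 1: the variance.* Take $\phi=|\cdot-z^k|^2$ in (4), and note that $V^{k+1}\le M^{k+1}[\phi]$. Expand $\phi(x_i^k)=|u_i^k-z^k-\eta g_i^k|^2$, apply Lemma 3 with $c=z^k$, and average over $k$:
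$$0\le\frac mN\,\mathbb E[V^N-V^0]\le-\frac1{17}\big(B^2-\eta^2\|g\|^2\big)-2\eta\langle u-z,g\rangle+\eta^2\|g\|^2. \tag{7}$$
The mini-batches are fresh, so $\langle u-z,\nu\rangle=0$. Since $\bar h=0$, we have $\langle u-z,h\rangle=\langle u-y,h\rangle$. Thus (5) and (6) give
$$|\langle u-z,g\rangle|\le B(\sqrt\kappa G+\sqrt3S)+L\kappa B^2,\qquad\|g\|\le G+2S+L\sqrt\kappa B .$$
With $Q=\eta(\sqrt\kappa G+S)$, inequality (7) yields $B^2\lesssim BQ+Q^2+\omega B^2$. For small $c_0$ the last term is absorbed on the left, and so $B\lesssim Q$. That is,
$$B^2\lesssim\eta^2(\kappa G^2+S^2). \tag{8}$$

*Step 2: the mean.* Taking $\phi=\mathrm{id}$ in (4) gives
$$z^{k+1}-z^k=-\gamma\big(\nabla F(z^k)+\bar e^k+\bar\nu^k-\bar\varepsilon^k/\eta\big).$$
Here $\mathbb E_k\bar\nu^k=\mathbb E_k\bar\varepsilon^k=0$. In each coordinate, the $\varepsilon_i^k$ are conditionally independent over $i$. Lemma 3 therefore gives $\|\bar\varepsilon\|^2=\|\varepsilon\|^2/n\le B^2/n$.

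Smoothness gives $F(z^{k+1})\le F(z^k)+\nabla F(z^k)\cdot(z^{k+1}-z^k)+\frac L2|z^{k+1}-z^k|^2$. Take expectations, sum over $k$ and divide by $\gamma N$:
$$G^2\le\frac\delta{\gamma N}+G\|e\|+2L\gamma\Big(G^2+\|e\|^2+\frac{\sigma^2}n+\frac{B^2}{n\eta^2}\Big).$$
Since $G\|e\|\le\frac12(G^2+\|e\|^2)$ and $L\gamma\le1/8$, it follows that
$$G^2\lesssim\frac\delta{\gamma N}+L^2\kappa B^2+\frac{L\gamma}n\Big(\sigma^2+\frac{B^2}{\eta^2}\Big). \tag{9}$$
By (8), the last two terms satisfy
$$L^2\kappa B^2+\frac{L\gamma}n\Big(\sigma^2+\frac{B^2}{\eta^2}\Big)\lesssim\omega G^2+L^2\eta^2\kappa S^2+\frac{L\gamma S^2}n. \tag{10}$$
For small $c_0$, the term $\omega G^2$ is absorbed on the left of (9). By (5), $\sqrt{\mathcal G_N}=\|\nabla F(\overline X)\|\le G+2L\sqrt\kappa B$. Using (10) once more for $L^2\kappa B^2$, we conclude that
$$\mathcal G_N\lesssim\frac\delta{\gamma N}+L\gamma S^2\Big(\frac1n+L\gamma m^2\kappa\Big). \tag{11}$$

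*Step 3: the learning rate.* We have $(\alpha n)^2\ge(1-\alpha_{(1)})^2\ge1-2\alpha_{(1)}$. So Assumption 4 implies
$$(T-n)\alpha_{(1)}^2<\frac nT+2\alpha_{(1)}.$$
As $\alpha_{(1)}\ge1/n$, this gives $\tau<n/\tau+3$. Hence $\tau^2\le2n+9\le7n$, and $S^2\le7J(\sigma^2+\zeta^2)$.

Choose $\eta=m\gamma$ with
$$\gamma=\min\Big\{\frac{c_0}{3L\Gamma},\ \Big(\frac{\delta}{L(\sigma^2+\zeta^2)N}\Big)^{1/2}\Big\}.$$
Then $\omega\le c_0$, and the bracket in (11) is at most $2/J$. Therefore
$$\mathcal G_N\lesssim\frac{\delta}{\gamma N}+L\gamma(\sigma^2+\zeta^2),$$
and substituting $\gamma$ gives (3). $\square$

## B Proof of Corollary 2

The first term of (3) is at most $R_1$. In the range of (a), the second term is at most the first, which proves (a).

In general, since $T\ge n$, the second term satisfies
$$\frac{\Gamma L\delta}N\le\frac{\sqrt n\,\Gamma}{n^{-1/2}+\Lambda}\,R_3. \tag{12}$$
From $J\le n$, $K\le n\tau$ and $\tau^2\le7n$ we get $n\Gamma\lesssim n^9$. Since $\Lambda\ge0$, this proves (b).

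For (c), part (b) lets us assume that $n$ exceeds an absolute constant, so that $J\le n^{1/17}$. Assumption 4 and (2) give $T-n<(J+1)^2$. Hence $K\lesssim J^2$, $\tau\le2$ and $\sqrt n\,\Gamma\lesssim n^{33/34}$. By (12), it remains to show that $\Lambda\gtrsim n/\log n$.

The expected window matrix is indexed by the pairs $(j,s)$ with $1\le s\le K_j$. Row $(i,1)$ has the entry $p_{ij}$ in column $(j,k_{ji})$. For $s\ge2$, row $(i,s)$ has a single nonzero entry, in column $(i,s-1)$. That entry is $1$ for recursion (1), and $\alpha_{(1)}$ for the matrix displayed in [1, Eq. (2)]. The argument below applies to both.

Since $T-n<(J+1)^2\le n-2$, there are two nodes $j\ne l$ with $K_j=K_l=1$. The difference of the basis vectors indexed by $(j,1)$ and $(l,1)$ lies in $\mathbf 1^\perp$. It is an eigenvector with eigenvalue
$$\alpha_{(1)}-\alpha\ge\frac1{J+1}-\frac1{n-1}\ge\frac1n .$$
Every row has Euclidean norm at most one, so $1/n\le\lambda_2\le\sqrt T\le n$. Thus $|\log\lambda_2|\le\log n$. Since $\alpha\le1/(n-1)$, we obtain $\Lambda\ge(n-2)/\log n$. $\square$

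## C Discussion on the model

**Unequal initial models.** Suppose that $x_j^k=x_j^{\rm init}$ for $k<0$, and that these points have diameter at most $r$. Then Theorem 1 holds with $\delta=\Delta/\sqrt T+Lr^2$.

Indeed, both lemmas are unchanged and $V^0\le r^2$. So (8) gains the term $mr^2/N$. Since $\omega\le1$, this adds $\mathcal O(Lr^2/(\gamma N))$ to (10). Smoothness and the bound $|\nabla F|^2\le2L(F-F^*)$ give
$$F(z^0)-F^*\le2\min_j\big(F(x_j^{\rm init})-F^*\big)+Lr^2\le2\delta .$$
The rest of the proof is the same.

Some dependence on $r$ is necessary. Let two nodes with $T=2$ start at two minimizers whose midpoint is not stationary. Then $\Delta$ can be arbitrarily small, while the term $k=0$ of $\mathcal G_N$ is a fixed positive number.

**Several local steps.** Algorithm 1 of [1] allows $H$ steps on the same mini-batch. If each $f_i(\cdot,\xi)$ is $L$-smooth, Theorem 1 holds for every $H$, with local learning rate $\eta/H$.

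To see this, let $g_{(0)},\dots,g_{(H-1)}$ be the gradients a node computes in one round, and let $g$ be their average, so that $x=u-\eta g$ still holds. We have $|g_{(t+1)}-g_{(t)}|\le(\eta L/H)|g_{(t)}|$. As $\eta L\le1/8$, it follows that
$$|g-g_{(0)}|\le\big(\exp(\eta L)-1\big)|g_{(0)}|\le2\eta L|g_{(0)}|\le4\eta L|g| .$$
Define $\nu$ using $g_{(0)}$, and include $g-g_{(0)}$ in $e$. Since $\eta\|g\|\le B$, we get $\|e\|\le5L\sqrt\kappa B$. The proof uses only the norm of $e$, so only absolute constants change.

**Normalization of the objective.** In [1], $F$ is called the average loss but is displayed without the factor $1/n$. We have used the average, in agreement with [2]. If $F$ is read as the sum, Assumptions 1 and 3 imply their versions for the average, the latter because the mean minimizes the sum of squared distances. The quantity $\mathcal G_N$ is then multiplied by $n^2$, so the published rate still holds for all $N$ with a constant that depends only on $n$.
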